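# Partial Protection in Mesh Networks Is Equivalent to Linear Programming for 1/2 < q < 1

Claude

*Autonomous unpublished manuscript*

**Abstract**—Partial protection reserves link capacity for a single demand so that a fraction $q$ of it can still be routed after any one link fails. For $q\le\frac12$, the cheapest reservation is known to come from shortest paths. This paper determines the complexity of the range $\frac12<q<1$. For every fixed rational $q$ in this range, solving the problem to high accuracy on $m$ directed or undirected links is equivalent to solving a general linear program with $m$ nonzero coefficients, up to subpolynomial and logarithmic factors. One direction shows that every rational polytope is an affine image of the set of optimal allocations of some network. The other replaces the standard program, which has $\Theta(m^2)$ variables, by a logarithmic number of programs of size $O(m)$. It rests on the fact that a number of precomputed flows depending only on $q$ meets the protection requirement exactly. This fact and the algorithm extend to any fixed number of failures, provided the guaranteed fractions are fixed and decrease strictly with each additional failure.

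## I. INTRODUCTION

Restoring all traffic after a fiber cut is expensive, and many services can operate at a lower rate until the cut is repaired. Partial protection guarantees such a service its full demand in normal operation and a fraction $q$ of the demand during a failure. An operator offering this guarantee must decide where to reserve capacity, and would like to do so about as quickly as it computes a route.

Quantitative grades of protection were proposed by Gerstel and Sasaki [1], and multipath provisioning for them was studied in [2]. Fractional reservations for full protection appear in [3], [4]. Kuperman, Modiano and Narula-Tam [5] formulated minimum-cost partial protection as a linear program with one flow for each failure. For $q\le\frac12$ they showed that an optimum consists of a shortest path and a shortest pair of disjoint paths. For $q>\frac12$ they solved two-node networks, gave a 2-approximation for general networks, and suggested that the optimum might have no simple description by flows. Their program has $\Theta(m^2)$ variables on $m$ links. The best earlier high-accuracy running time we know is $m^{3+o(1)}$, obtained by using $m$ maximum flows for each step of a cutting-plane method [6].

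We show that the problem changes character exactly at $q=\frac12$. For every fixed rational $q>\frac12$, any linear program can be encoded as a partial protection instance of nearly the same size. An exact algorithm as fast as the one in [5], for even one such $q$, would therefore solve all sparse linear programs to high accuracy in nearly linear time. Reductions of this kind are known for directed two-commodity flow, from Itai [7] and Ding, Kyng and Zhang [8]. Here there is one demand, there are no capacity limits, and the network may be undirected.

We also prove the converse for every fixed rational $q<1$. Although there are $m$ failure scenarios, the problem is no harder than a linear program of size $O(m)$, which gives running time $m^{2.38}$ up to logarithmic factors. The reason is that every feasible allocation supports a bounded number of flows that together handle all failures. The closest earlier result we know is by Ahi et al. [9], who cover all single failures in a unit-capacity network of maximum flow $\lambda$ with $2\lambda+1$ flows. Our bound allows arbitrary real capacities and depends only on $q$. The argument also handles $k$ failures with strictly decreasing guarantees, where the direct program has $\Theta(m^{k+1})$ variables.

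Section II gives the model. Section III proves the bound on the number of flows and derives the algorithm. Section IV encodes linear programs as protection instances and states the equivalence.

## II. PARTIAL PROTECTION MODEL

The network $G=(V,E)$ has $m$ links, no isolated nodes, and a unit demand from $s$ to $t$. It may be directed or undirected, and parallel links are allowed. Link $e$ has an integer cost $1\le c_e\le C$ per unit of capacity. An *allocation* $x\ge0$ specifies the working plus spare capacity of each link. Undirected capacity can be used in either direction. Traffic may be split over paths and rerouted after a failure.

A *profile* is a sequence $1=q_0>q_1>\dots>q_k>0$. Its *gap* is $\gamma=\min_j(q_{j-1}-q_j)$. An allocation is *feasible* if, for each $j\le k$, it supports a flow of value $q_j$ after any $j$ links fail. The problem of [5] is the case $k=1$, $q_1=q$, $\gamma=1-q$. In Section IV we also allow $q=1$.

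For a node set $S$ containing $s$ but not $t$, let $\delta(S)$ be the set of links leaving $S$. In an undirected network these are all links with exactly one end in $S$. By the max-flow min-cut theorem, feasibility means
$$
x(\delta(S)\setminus F)\ge q_{|F|}\qquad\text{for all } S \text{ and all } F\subseteq E,\ |F|\le k. \tag{1}
$$
We assume that there are $k+1$ link-disjoint $s$–$t$ paths, so the all-ones allocation is feasible. The minimum of $c\cdot x$ over feasible allocations is denoted $\mathrm{OPT}$. It lies between $1$ and $mC$.

As in [8], we count arithmetic operations and take linear programming in feasibility form. The input is an integer system $Az=b$ with $N$ nonzero coefficients of magnitude at most $X$, together with $R\ge1$ and $\varepsilon>0$. It is promised that some solution $z\ge0$ has $\|z\|_1\le R$. The task is to find $z\ge0$ with $\|Az-b\|_\infty\le\varepsilon$. Inequalities and objectives reduce to this form by slack variables and binary search.

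For $\alpha\ge1$, we use the following terms.

- Linear programming *has exponent $\alpha$* if this task can be done in time $N^{\alpha+o(1)}\operatorname{polylog}(XR/\varepsilon)$.
- A protection problem *has exponent $\alpha$* if a feasible allocation of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $m^{\alpha+o(1)}\operatorname{polylog}(C/\varepsilon)$.

In running times, the profile is fixed and rational, and constants may depend on it.

Two published algorithms are used. Linear programming has exponent $2.38$ [10]. An exact minimum-cost flow with unit costs and integer capacities and demands at most $U$ can be found in time $m^{1+o(1)}\log U$ [11]. Such a flow is acyclic.

## III. MINIMUM-COST PROTECTION WITH FEW FLOWS

A unit flow survives the failure of any link on which it carries at most $1-q$. The difficulty lies with the heavily loaded links, of which there may be arbitrarily many. We first arrange these links in a few chains. We then show that the load on an entire chain can be lowered at once.

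### A. Chains of Heavily Loaded Links

Fix an acyclic $s$–$t$ flow $f$ of value $v\le1$ and a threshold $0<a\le1$. Direct each link as $f$ uses it, sort the nodes topologically, and order the links by their tails. Let $D$ be a set of links with $f_e>a$.

A *chain* is a sequence of links of $D$ with the following property. Whenever $e'$ follows $e$, either the head of $e$ is the tail of $e'$, or the capacities $f$ support a flow of $a/2$ from the head of $e$ to the tail of $e'$.

Consider the random path that starts at $s$ and leaves each node on a link chosen in proportion to its flow. It contains $e$ with probability $f_e/v$. For $Y\subseteq D$, let $G_Y$ be the acyclic network with node set $Y$ and capacities
$$
\omega(e,e')=v\cdot\Pr[\text{the path contains } e,\text{ and its next link in } Y \text{ is } e'].
$$
Call $Y$ *separated* if the maximum flow in $G_Y$ between any two distinct members is less than $a/2$.

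Lemma 1 shows that separated sets are small. Its first step is an acyclic version of a path-counting bound of Jackson and Sokal [12, Section 5].

**Lemma 1.** *A separated set has at most $K=\lfloor a^{-1}\log_2(3/a)\rfloor$ members.*

*Proof:* Give each arc of $G_Y$ the weight $2\omega/a$, and each path the product of its arc weights. Let $\Phi(e,e')$ be the total weight of the paths from $e$ to $e'$, with $\Phi(e,e)=1$.

We claim that $\Phi\le1$, by induction on distance in the link order. For $e\ne e'$, take a cut of capacity less than $a/2$ separating $e$ from $e'$. Every path from $e$ to $e'$ uses an arc $(d,d')$ of this cut, so
$$
\Phi(e,e')\le\sum_{(d,d')}\Phi(e,d)\,\frac{2\omega(d,d')}{a}\,\Phi(d',e')\le1 .
$$

Let $\mathrm{in}(e)/v$ and $\mathrm{out}(e)/v$ be the probabilities that $e$ is, respectively, the first and the last member of $Y$ on the random path. By the Markov property, the path meets $Y$ in exactly the sequence $e_1,\dots,e_r$ with probability
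$$
\frac{\mathrm{in}(e_1)}{v}\left(\prod_{i<r}\frac{\omega(e_i,e_{i+1})}{f_{e_i}}\right)\frac{\mathrm{out}(e_r)}{f_{e_r}} .
$$
Let $M$ be the number of members of $Y$ on the path. Since $f_e>a$ on $Y$,
$$
\mathbb E[2^M]\le1+\frac{2}{va}\sum_{e,e'}\mathrm{in}(e)\,\Phi(e,e')\,\mathrm{out}(e')\le1+\frac{2v}{a}\le\frac3a .
$$
Also $\mathbb E[M]\ge a|Y|$. Jensen's inequality gives $a|Y|\le\log_2(3/a)$. ∎

To build the chains we use the on-line chain partitioning rule of Felsner [13], in the form given by Agarwal and Garg [14].

**Lemma 2.** *The set $D$ can be partitioned into at most $K^2$ chains in time $mK^{O(1)}$.*

*Proof:* We begin with two observations.

First, a subset of a separated set is separated. The capacity of a cut $(P,Y\setminus P)$ in $G_Y$ is $v$ times the expected number of moves of the random path from $P$ to $Y\setminus P$. Deleting a member of $Y$ cannot increase this number.

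Second, if $G_Y$ supports a flow of $a/2$ from $e$ to $e'$, then $e'$ may follow $e$ in a chain. To see this, let $T\subseteq V$ contain the head of $e$ but not the tail of $e'$. We must show that $f$ carries at least $a/2$ out of $T$. This is clear if a link of $Y$ leaves $T$. Otherwise, let $P$ consist of the links of $Y\setminus\{e'\}$ whose heads are in $T$. Every link of $Y\setminus P$ has its tail outside $T$. The random path therefore leaves $T$ whenever it moves from $P$ to $Y\setminus P$. So the flow out of $T$ is at least the capacity of this cut of $G_Y$, which is at least $a/2$.

Now scan $D$ in order. Maintain classes $\mathcal C_1,\dots,\mathcal C_K$, initially empty, where $\mathcal C_i$ holds at most $i$ chains and their last links form a separated set. For the next link $e$, choose the least $i$ such that either $|\mathcal C_i|<i$, or the last links of $\mathcal C_i$ together with $e$ are not separated. By Lemma 1, such an $i$ exists.

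Adding the later link $e$ does not change the maximum flows among earlier links. Hence, if the enlarged set is not separated, some last link sends $a/2$ to $e$, and we append $e$ to its chain. Otherwise we start a new chain with $e$. Let $\Gamma$ be the chain now ending in $e$.

If $i=1$, set $\mathcal C_1=\{\Gamma\}$. If $i>1$, simultaneously replace $\mathcal C_{i-1}$ by $\mathcal C_i\setminus\{\Gamma\}$ and $\mathcal C_i$ by $\mathcal C_{i-1}\cup\{\Gamma\}$. The size bounds still hold. Separation is preserved by the first observation and the minimality of $i$. Thus at most $K(K+1)/2$ chains are created.

For the running time, the scan keeps, for each current last link $e$, the probability that the path continuing from $e$ reaches each scanned node. This takes $O(K^2)$ operations per link. It provides the probability $\pi(e,e')$ of continuing from $e$ through $e'$ for every pair that is needed. With $\pi(e',e')=1$, the capacities of $G_Y$ solve the triangular system
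$$
\pi(e,e')=\sum_{d\in Y}\frac{\omega(e,d)}{f_e}\,\pi(d,e')\qquad(e \text{ before } e').
$$
Each test involves at most $K+1$ links and takes $K^{O(1)}$ operations. ∎

A cut that crosses one chain many times must also carry flow backward.

**Lemma 3.** *If $r$ links of one chain are directed out of a node set $S$, then $f$ carries at least $(r-1)a/2$ into $S$.*

*Proof:* Let $e,e'$ be successive links among these $r$. The head of $e$ is outside $S$ and the tail of $e'$ is inside. So some intervening link of the chain, or some connecting flow between consecutive links, goes from outside $S$ to inside $S$. This accounts for at least $a/2$ entering $S$, on links that lie between the head of $e$ and the tail of $e'$ in topological order. The $r-1$ intervals so obtained are disjoint. ∎

### B. Grouping the Failures

Put $v_j=q_j+j\gamma$, so that $1=v_0\ge v_1\ge\dots\ge v_k$. An allocation *meets* $(H,j,\lambda)$ if it supports a flow of value $v_j$ carrying at most $\lambda$ on each link of the set $H$. A *plan* is such a triple with $\lambda=\gamma$. A *cover* is a family of plans such that every $F$ with $|F|\le k$ is contained in $H$ for some plan $(H,|F|,\gamma)$ of the family.

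An allocation that meets every plan of a cover is feasible. Indeed, if $j$ links of $H$ fail, the flow of the plan loses at most $j\gamma$, which leaves $q_j$.

Lemma 4 lowers the load bound by passing to subsets of $H$. Throughout, $\eta=\gamma/32$.

**Lemma 4.** *Let $1\le j\le k$, $\gamma<\mu\le1$, and $\lambda=\max\{\gamma,(1-\frac1{32j})\mu\}$. Let $f$ be an acyclic flow of value $v_j$ with $f_e\le\mu$ on $H$. Partition $\{e\in H:f_e>\mu/2\}$ into chains, with $a=\mu/2$. Let $H'$ consist of at most $j$ of these chains and all links of $H$ with $f_e\le\mu/2$. Then every feasible allocation $x'\ge(1-\eta)f$ meets $(H',j,\lambda)$.*

*Proof:* Lower to $\lambda$ every capacity $x'_e>\lambda$ with $e\in H'$. We show that each cut $S$ retains capacity at least $v_j$. Let $F$ be the set of lowered links in $\delta(S)$, and let $i=|F|$.

If $i\le j$, then (1) shows that the capacity is at least $q_i+i\lambda\ge v_i\ge v_j$.

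Suppose $i>j$. Let $f_e^+$ be the flow out of $S$ on link $e$, and let $\beta$ be the total flow into $S$. Then $\sum_{e\in\delta(S)}f_e^+=v_j+\beta$. Let $r$ count the links of $F$ that lie in the chosen chains and are directed out of $S$. These have $f_e^+\le\mu$. The other $i-r$ links of $F$ have $f_e^+\le\mu/2$. Put $\Delta=\beta+(i-r)\mu/2$. The capacity of the cut is at least
$$
(1-\eta)\sum_{e\in\delta(S)\setminus F}f_e^+ +i\lambda
\;\ge\;(1-\eta)(v_j+\Delta-i\mu)+i\lambda
\;\ge\;v_j-\eta+\frac{\Delta}{2}-i(\mu-\lambda). \tag{2}
$$

If $r>0$, some chosen chain contains at least $\lceil r/j\rceil$ of the $r$ links. Lemma 3 then gives $\beta\ge(\lceil r/j\rceil-1)\mu/4$, which also holds for $r=0$. Since $\lceil i/j\rceil\ge2$,
$$
\Delta\ge\bigl(\lceil r/j\rceil-1+i-r\bigr)\frac\mu4\ge\bigl(\lceil i/j\rceil-1\bigr)\frac\mu4\ge\frac{i\mu}{8j}.
$$
Finally, $\mu-\lambda\le\mu/(32j)$. So (2) is at least $v_j-\eta+i\mu/(32j)\ge v_j$. ∎

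Repeating this step gives a cover whose size is independent of the network. The cover also remains valid when the allocation changes moderately.

**Theorem 1.** *For every profile there is a number $B=2^{O(k^2\log^2(2/\gamma))}$ with the following property. Every feasible allocation $x$ has a cover of at most $B$ plans, all of which are met by every feasible $x'\ge(1-\eta)x$.*

*For a fixed rational profile and any $x$ with entries in $\{0,1/U,\dots,1\}$, one can find such a cover, or determine that $x$ is infeasible, in time $m^{1+o(1)}\log(2U)$.*

*Proof:* For $j=0$, use the plan $(\emptyset,0,\gamma)$. For each $j\ge1$, start with $\mu=1$ and the single set $H=E$. We maintain that $x$ meets $(H,j,\mu)$ for every current set $H$, and that every set of $j$ links lies in a current set.

In one round, compute for each $H$ an acyclic flow $f\le x$ witnessing $(H,j,\mu)$. Apply Lemma 2, replace $H$ by all the sets $H'$ of Lemma 4, and replace $\mu$ by $\lambda$. Lemma 4 with $x'=x$ preserves the first invariant. The second is preserved because $j$ links meet at most $j$ chains.

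After $O(j\log(2/\gamma))$ rounds we have $\mu=\gamma$. Each round multiplies the number of sets by at most $(K^2+1)^j=(2/\gamma)^{O(j)}$, which gives the bound $B$. In the last round, any feasible $x'\ge(1-\eta)x$ satisfies $x'\ge(1-\eta)f$. By Lemma 4, it meets all the final plans.

For a fixed profile, the procedure uses a bounded number of minimum-cost flows and applications of Lemma 2. If any required flow, including those of the final plans, does not exist, then $x$ is infeasible. If all exist, then $x$ meets a cover and is feasible. ∎

For one failure, Theorem 1 takes a simple form. *An allocation is feasible if and only if it supports $B$ unit flows, one at a time, such that every link carries at most $1-q$ in one of them.* This extends the no-spare-capacity solution of [5], which uses a single such flow when $q\le\frac12$.

The number of flows must grow as $q\to1$. Take $n$ parallel links of capacity $q/(n-1)$, where $2\le n<1/(1-q)$. This allocation is feasible. A unit flow carrying at most $1-q$ on one link saturates all the others, and their capacities exceed $1-q$. Hence $n$ flows are needed.

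### C. Time-Efficient Algorithm

For a cover $\mathcal P$, define the linear program $LP_{\mathcal P}$ by
$$
\begin{aligned}
\min\quad & c\cdot x\\
\text{s.t.}\quad & f^P \text{ is an } s\text{–}t \text{ flow of value } v_j, && P=(H,j,\gamma)\in\mathcal P,\\
& f^P_e\le x_e, && P\in\mathcal P,\ e\in E,\\
& f^P_e\le\gamma, && P=(H,j,\gamma)\in\mathcal P,\ e\in H.
\end{aligned}
$$
On an undirected link, $f^P_e$ is the sum of the flows in the two directions. The program has $O(Bm)$ nonzero coefficients, and each of its solutions is a feasible allocation.

The algorithm starts from the all-ones allocation. In each iteration, it computes the cover of Theorem 1 for the current allocation, solves $LP_{\mathcal P}$, and takes the solution as the new allocation. Theorem 2 shows that the cost converges geometrically.

**Theorem 2.** *For every fixed rational profile, a feasible allocation of cost at most $(1+\varepsilon)\mathrm{OPT}$ is obtained after $O(\log(mC/\varepsilon))$ linear programs of size $O(m)$. If linear programming has exponent $\alpha$, then so does the protection problem for that profile. In particular, it has exponent $2.38$.*

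*Proof:* Let $x$ be the current allocation and let $x^*$ be optimal. The allocation $(1-\eta)x+\eta x^*$ satisfies (1) and is at least $(1-\eta)x$. By Theorem 1, it is a solution of $LP_{\mathcal P}$. The value of this program is therefore at most
$$
\mathrm{OPT}+(1-\eta)(c\cdot x-\mathrm{OPT}).
$$
Suppose each iteration returns a feasible allocation costing at most $\eta\varepsilon/2$ more than the value of the program. After $\lceil\eta^{-1}\ln(2mC/\varepsilon)\rceil$ iterations, the excess over $\mathrm{OPT}$ is at most $\varepsilon\le\varepsilon\,\mathrm{OPT}$.

It remains to obtain such allocations from an approximate solver. The program has an optimal solution with all variables at most $1$. Let $\xi$ be the reciprocal of a large integer. Search by bisection over cost budgets that are multiples of $\xi$, stopping each call at its time bound and checking its output. Every budget at or above the value succeeds. We obtain a nonnegative point that violates each constraint by at most $\xi$ and costs at most $2\xi$ more than the value.

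Summing the conservation constraints over $S$ shows that this point violates (1) by $O(m\xi)$. Every set $\delta(S)\setminus F$ in (1) is nonempty. So adding $O(m\xi)$ to each link, rounding up to a multiple of $\xi$, and truncating at $1$ gives a feasible allocation. The extra cost is $O(m^2C\xi)$, and a sufficiently small $\xi=\Theta(\varepsilon/(m^2C))$ meets the requirement.

All numerical parameters are polynomial in $mC/\varepsilon$, and the covers are computed within the time given in Theorem 1. ∎

## IV. HARDNESS FOR $q>\frac12$

We return to a single failure. Like [7] and [8], the reduction expresses linear equations through flows that are forced to be equal. The new element is a small network in which the protection requirement and the costs alone force this equality. Until the end of the proof of Theorem 3, fix $\frac12<q<1$, and put
$$
p=1-q,\qquad\sigma=2q-1 .
$$
Thus $p+\sigma=q$ and $2p+\sigma=1$. Two streams of size $p$ run through the network, and the linear program is stored in the remaining $\sigma$ units. This room exists exactly when $q>\frac12$.

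### A. Results for Equalizer Networks

An *equalizer system* has ordered units $1,\dots,n$, each with two input ports and two output ports. A *wire* starts at $s$ or at an output port. It ends at $t$ or at an input port of a later unit. An assignment of nonnegative values to the wires is *balanced* if the wires at $s$ total $\sigma$ and the four ports of each unit have equal totals.

The corresponding undirected network has junctions $w_0=s,w_1,\dots,w_n=t$. Unit $i$ has a node for each port and a middle node $h_i$. It consists of two identical *halves*. The input half contains $w_{i-1}$, the input ports and $h_i$. The output half contains $h_i$, the output ports and $w_i$. A half with ports $u,v$, middle node $h$ and junction $w$ has five links:

- the *inner* links $hu$ and $hv$,
- the *outer* links $uw$ and $vw$,
- the *cross* link $uv$.

Each wire becomes $\lceil\sigma/p\rceil$ parallel links. Its value under an allocation is their total capacity.

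Let $Z_i$ be the total value of the wires that start before unit $i$ and end after it. Fix a half of unit $i$, and let $r_u,r_v$ be the totals at its ports. For an output half, let $Q$ consist of $h$ and all earlier nodes. For an input half, let $Q$ consist of $h$ and all later nodes. Applying (1) to the cuts defined by $Q$, $Q+u$ and $Q+u+v$ gives
$$
\begin{aligned}
x_{hu}+Z_i&\ge q &&(Q,\ hv\text{ fails}), &&(3)\\
x_{uv}+x_{uw}+r_u+Z_i&\ge q &&(Q+u,\ hv\text{ fails}), &&(4)\\
x_{uw}+r_u+r_v+Z_i&\ge q &&(Q+u+v,\ vw\text{ fails}), &&(5)\\
x_{uw}+x_{vw}+r_u+r_v+Z_i&\ge1 &&(Q+u+v,\text{ no failure}). &&(6)
\end{aligned}
$$
Let (3′), (4′) and (5′) be obtained by exchanging $u$ and $v$. This gives seven *selected* inequalities for each half.

Define the cost of a link to be the number of selected inequalities in which it occurs. This is an integer between $1$ and $14n$. Let $\Lambda$ be the sum of their right sides. Then $c\cdot x-\Lambda$ is their total slack, so $\mathrm{OPT}\ge\Lambda$.

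For a directed network, orient the wires and the inner and outer links from $s$ toward $t$. Replace each cross link by two new nodes $g,g'$ and the arcs
$$
u\to g,\quad v\to g,\quad g\to g',\quad g'\to u,\quad g'\to v .
$$
In the cuts for (3), (5), (6) and their primed versions, place $g,g'$ on the same side as the ports. The cuts for (4) and (4′) separate the ports. Select each of these inequalities three times, with neither new node, only $g$, or both on the source side. Each choice cuts exactly one new arc, and every new arc occurs in some choice. Define the costs and $\Lambda$ as before. Below, $x_{uv}$ stands for the capacity of $g\to g'$.

Lemma 5 identifies the allocations of cost $\Lambda$ with the balanced assignments, and bounds the error near that cost.

**Lemma 5.** *The following hold for both the directed and the undirected network.*

1. *Every balanced assignment extends to a feasible allocation of cost $\Lambda$.*
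2. *In a feasible allocation of cost $\Lambda+\xi$, each port of unit $i$ has total within $\xi$ of $(\sigma-Z_i)/2$.*

*Proof:* For part 1, let $y_i$ be the common port total of unit $i$. Each unit emits as much as it receives, so induction on $i$ gives $Z_i+2y_i=\sigma$. In particular, every wire has value at most $\sigma$. Divide its value equally among its links, so that each receives at most $p$.

In unit $i$, give capacity $p$ to each outer link, $p+2y_i$ to each inner link, and $y_i$ to each cross link or replacement arc. All selected inequalities are then tight, so the cost is $\Lambda$.

For the working flow, saturate the wires, send $p$ on each outer link, and send $p+y_i$ on each inner link. Its value is $2p+\sigma=1$. It carries at most $p$ on every link other than the inner links. It therefore retains $q$ after the failure of any such link.

Now label the ports of every half $u$ and $v$. Saturate the wires, and send $p$ on the outer links at the $v$-ports only. In each input half, move $y_i$ from $u$ to $v$ across the cross link. Send $p+2y_i$ through $h_i$ on the two inner links at the $v$-ports. In the output half, move $y_i$ from $v$ to $u$. This flow has value $p+\sigma=q$ and avoids every inner link at a $u$-port. The symmetric flow avoids all the other inner links. The allocation is therefore feasible.

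For part 2, the slacks of the selected inequalities are nonnegative and sum to $\xi$. The combination $(5)+(5')-(6)$ gives
$$
|r_u+r_v+Z_i-\sigma|\le\xi .
$$
The combination $(4)-(5)-(4')+(5')$ gives $|r_u-r_v|\le\xi$. These two bounds prove the claim for each half, and $Z_i$ is the same for both halves. ∎

### B. Encoding a Linear Program

Equalizer units can copy, add and compare values, which is enough to express any linear system.

**Theorem 3.** *Fix a rational $q\in(\frac12,1]$, and choose directed or undirected networks. From $(A,b,R)$ one can construct, in time $O(m)$, a network with*
$$
m=O\bigl(N\log(2X)+\log(2R)\bigr)
$$
*links and positive integer costs $O(m)$, a number $\Lambda=O(m)$, and a linear map $x\mapsto z(x)\ge0$, such that:*

1. *$\mathrm{OPT}\ge\Lambda$.*
2. *Every $z\ge0$ with $Az=b$ and $\|z\|_1\le R$ equals $z(x)$ for a feasible $x$ of cost $\Lambda$.*
3. *Every feasible $x$ satisfies $\|Az(x)-b\|_\infty\le(2NXR)^{O(1)}(c\cdot x-\Lambda)$.*

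*Consequently, if partial protection at this $q$ has exponent $\alpha$, then so does linear programming.*

*Proof:* Assume first that $q<1$, and discard zero rows and columns. In each equation, move the negative terms across and add $1$ to both sides. Each side is then a nonempty combination of the variables and the constant $1$, with integer coefficients between $1$ and $X+1$.

Compute each term by its own sequence of $O(\log(2X))$ additions, following the binary expansion of its coefficient. Sum the terms of each side and compare the two sides. Use copy gates so that each gate output is used at most once. The circuit has $n_0=O(N\log(2X))$ gates. For $z\ge0$ with $\|z\|_1\le R$, all its values are at most $W=(X+1)(R+1)$.

The equalizer system begins with $\ell$ units, where $\ell$ is least with $2^\ell\ge4n_0W$. The only wires at $s$ go to the two input ports of unit 1. One output port of unit 1 is the *reservoir*. For $2\le i\le\ell$, both input ports of unit $i$ are wired to one output port of unit $i-1$, other than the reservoir. A balanced assignment thus has $y_i=\sigma2^{-i}$ for $i\le\ell$. Put $\theta=\sigma2^{-\ell}$. An output port of unit $\ell$ represents the constant $1$, at scale $\theta$.

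Next, add one unit for each gate, in circuit order, with the following wires.

| Gate | First input port is wired to | Second input port is wired to |
|---|---|---|
| Variable | the reservoir | the reservoir |
| Copy | the port being copied | the reservoir |
| Addition | the two ports being added | the reservoir |
| Comparison | the port of one side | the port of the other side |

Wire the reservoir and every unused output port to $t$. Build the network of Section IV-A. The cost of a wire link is determined by the positions of its ends, so the construction takes time $O(m)$. Let $z_j(x)$ be the total at a fixed output port of variable $j$, divided by $\theta$. Part 1 holds by construction.

For part 2, give each circuit wire $\theta$ times its value under $z$, and let the reservoir supply the remaining input ports. The gates draw at most $2n_0W\theta\le\sigma/2$ from the reservoir, and its surplus goes to $t$. This assignment is balanced, so Lemma 5 applies.

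For part 3, put $\xi=c\cdot x-\Lambda$. By Lemma 5, any two ports of a unit differ by at most $2\xi$. Since $Z_1=0$, the ports of unit 1 are within $\xi$ of $\sigma/2$. Each of units $2,\dots,\ell$ halves the previous error and adds at most $2\xi$. The port representing the constant is therefore within $4\xi$ of $\theta$.

The port totals thus evaluate the circuit on $\theta z(x)$ and the constant $\theta$, with an additive error $O(\xi)$ introduced at each output port. On its way to one side of an equation, each such error is multiplied by at most $X+1$. The two computed sides differ by at most $2\xi$. Hence
$$
\|Az(x)-b\|_\infty=O(n_0X\xi/\theta).
$$
Since $1/\theta=O(n_0W)$, part 3 follows.

For $q=1$, start from the network for $q=\frac23$. Add a new source with three parallel links to $s$ and one link $e_0$ to $t$. Select the four inequalities saying that any three new links total at least $1$. In (3)–(5) and (3′)–(5′), add $x_{e_0}$ on the left and replace the right side by $1$. Keep (6), which now describes the failure of $e_0$. Define the costs and $\Lambda$ from these inequalities as before.

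Capacity $\frac13$ on each new link extends the allocation of Lemma 5 and makes every selected inequality tight. The result is feasible: the old network carries $1$ if $e_0$ fails, and otherwise it carries $\frac23$ while $e_0$ carries $\frac13$. Conversely, total slack $\xi$ forces $|x_{e_0}-\frac13|\le\xi$ through the four new inequalities. Part 2 of Lemma 5 then holds with $O(\xi)$ in place of $\xi$, and the rest of the proof is unchanged.

Finally, the promise on $(A,b,R)$ gives $\mathrm{OPT}=\Lambda$. By part 3, solving the protection instance to relative accuracy $\varepsilon/(2NXR)^{O(1)}$ solves the linear system to accuracy $\varepsilon$. ∎

### C. Comparison of the Two Ranges of $q$

Theorems 2 and 3 together give the main result.

**Theorem 4.** *Fix a rational $q$ with $\frac12<q<1$, and let $\alpha\ge1$. The following are equivalent:*

1. *Linear programming has exponent $\alpha$.*
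2. *Single-failure partial protection at $q$ has exponent $\alpha$ in directed networks.*
3. *Single-failure partial protection at $q$ has exponent $\alpha$ in undirected networks.*

*Proof:* By Theorem 2, statement 1 implies the other two. By Theorem 3, each of them implies statement 1. ∎

The construction also shows why the three-path solution of [5] has no counterpart above $\frac12$.

**Corollary 1.** *Fix a rational $q\in(\frac12,1]$. The following hold for both directed and undirected networks.*

1. *Every nonempty rational polytope is an affine image of the set of optimal allocations of a network with unit link costs.*
2. *There are networks with arbitrarily large $m$ in which every optimal allocation gives some link a positive capacity $2^{-\Omega(m)}$.*

*Proof:* After translation and the addition of slack variables, the polytope has the form $\{z\ge0:Az=b\}$ with integer data. Choose $R$ to bound all its points. By Theorem 3, the optimal allocations map onto it. Now replace each link of cost $c_e$ by a path of $c_e$ unit-cost links. Such a path acts as one link whose capacity is the minimum along it, so an optimal allocation is constant on each path. This proves part 1.

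For part 2, keep only units $1,\dots,\ell$ of the construction, with $\ell$ arbitrary and the unused ports wired to $t$. Then $m=O(\ell)$ and $\mathrm{OPT}=\Lambda$. Every optimal allocation gives the ports of unit $\ell$ a positive total proportional to $2^{-\ell}$. ∎

## V. CONCLUSION AND FUTURE DIRECTIONS

Minimum-cost partial protection is a shortest-path problem for $q\le\frac12$. For each fixed rational $q$ between $\frac12$ and $1$, solving it to high accuracy is equivalent to general sparse linear programming. Although the optimal allocations can be arbitrarily complicated, operating them requires only a bounded number of precomputed flows.

The bound on that number is large, and we make no claim that the algorithm is practical. For one failure, the true number lies between linear and quasi-polynomial in $1/(1-q)$. At $q=1$ the hardness result holds, but the algorithm does not apply. It also remains open whether a single linear program of nearly linear size describes all feasible allocations when $q<1$, and how much of this structure survives when several demands share spare capacity.
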